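\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title{A geometric error bound in the Sudakov-Fernique inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be gaussian vectors with equal means, and suppose that the mean square increments of $X$ exceed those of $Y$ by at most $\gamma$. We show that if $X$ is represented by points of a convex set $K$, then $\ee\max X_i-\ee\max Y_i$ is at most $\sqrt{\gamma}$ plus the largest gaussian width of a subset of $K$ of diameter at most $\sqrt{\gamma}$. This bound does not involve the number of variables, and for every $K$ it is optimal up to the additive term $\sqrt{\gamma}$. We also prove the asymptotically sharp bound $\frac12\sqrt{\gamma d}$, where $d$ is the number of positive eigenvalues of $\cov(X)-\cov(Y)$, and a bound for unions of convex sets which contains Chatterjee's estimate $\sqrt{\gamma\log n}$.
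\end{abstract}

\section{Statement of the results}
The expected maximum of a gaussian vector can seldom be computed, and one usually estimates it by comparison with a simpler vector. The basic result of this kind is due to Sudakov \cite{sudakov71} and Fernique \cite{fernique75}; for background, see Ledoux \& Talagrand \cite{lt91} or Adler \& Taylor \cite{at07}. We ask how much is lost when its hypothesis holds only approximately.

Throughout, $X=(X_1,\ldots,X_n)$ and $Y=(Y_1,\ldots,Y_n)$ are gaussian vectors with $\ee(X_i)=\ee(Y_i)=\mu_i$. We write
\[
\gamma^X_{ij}=\ee(X_i-X_j)^2,\qquad \gamma^Y_{ij}=\ee(Y_i-Y_j)^2,\qquad
\Delta=\ee(\max_i X_i)-\ee(\max_i Y_i).
\]
The standard answer to our question is the following.
\begin{thm}\label{old}
\textup{[Chatterjee \cite{chatterjee05}]} If $|\gamma^X_{ij}-\gamma^Y_{ij}|\le\gamma$ for all $i,j$, then $|\Delta|\le\sqrt{\gamma\log n}$. If $\gamma^X_{ij}\le\gamma^Y_{ij}$ for all $i,j$, then $\Delta\le 0$.
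\end{thm}
The second assertion is the Sudakov-Fernique inequality, in the non-centered form due to Vitale \cite{vitale00}. Chatterjee's method was extended to distribution functions by Chernozhukov, Chetverikov \& Kato \cite{cck15}, to functionals on Wiener space by Nourdin, Peccati \& Viens \cite{npv14}, and to min-max statistics by Peccati \& Turchi \cite{pt23}. Recent work \cite{lm26, intrinsic26} treats relative, rather than additive, errors in the covariance. For additive errors, one can remove the dependence on $n$ by passing to a net, but this has a price. If $X$ has rank $d$ and diameter $R\gg\sqrt\gamma$ in its canonical metric, Theorem~\ref{old} applied to a net gives a bound of order $\sqrt{\gamma d\log(R/\sqrt\gamma)}$. A different use of nets, as in Wang \cite[Appendix B.3]{wang26}, avoids the logarithm but loses a constant factor in the comparison term itself.

We will show that, over any convex set, the error is essentially largest when $Y=0$. Our hypothesis is one-sided: for some $\gamma\ge0$,
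\begin{equation}\label{hyp}
\gamma^X_{ij}\le\gamma^Y_{ij}+\gamma\quad\text{for all } i,j.
\end{equation}
Let $g$ be a standard gaussian vector in $\rr^p$, and represent $X$ in law as
\[
X_i=\mu_i+\ip{g}{x_i},\qquad x_1,\ldots,x_n\in\rr^p.
\]
The gaussian width of a nonempty bounded set $S\subseteq\rr^p$ is $w(S)=\ee\sup_{x\in S}\ip{g}{x}$. For nonempty $K\subseteq\rr^p$, define
\[
\Theta(K,\gamma)=\sup\{w(S): \emptyset\ne S\subseteq K,\ \diam(S)\le\sqrt\gamma\},
\]
and let $\Theta_n(K,\gamma)$ be the same supremum over sets with at most $n$ points.

\begin{thm}\label{main}
Suppose that \eqref{hyp} holds and that $x_1,\ldots,x_n$ lie in a convex set $K$. Then
\[
\Delta\le\Theta(K,\gamma)+\sqrt\gamma .
\]
\end{thm}
To see that this is sharp, let $S=\{x_1,\ldots,x_n\}\subseteq K$ have diameter at most $\sqrt\gamma$, and take $\mu=0$ and $Y=0$. Then even the two-sided hypothesis of Theorem~\ref{old} holds, and $\Delta=w(S)$. So for every convex $K$ and every $\gamma$, the supremum of the error over all finite collections in $K$ lies between $\Theta(K,\gamma)$ and $\Theta(K,\gamma)+\sqrt\gamma$. We do not know whether the term $\sqrt\gamma$ can be removed.

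If $K$ is convex and $K=-K$, then replacing $S$ by $(S-S)/2$ shows that $\Theta(K,\gamma)$ is the width of $\{x\in K:|x|\le\sqrt\gamma/2\}$. Such local widths are well studied; see \cite{chatterjee14, pz26}. For an ellipsoid with semi-axes $\sigma_k$, for instance, $\Theta(K,\gamma)^2\le2\sum_k\min\{\sigma_k^2,\gamma/4\}$.

The same argument gives a bound that depends only on the difference of the covariance matrices.
\begin{thm}\label{rank}
Suppose that \eqref{hyp} holds, and let $d$ be the number of positive eigenvalues of $\cov(X)-\cov(Y)$, counted with multiplicity. Then
\[
\Delta\le\tfrac12\sqrt{\gamma d}.
\]
\end{thm}
Hence $\log n$ may be replaced by $\min\{\log n, r/4\}$ in Theorem~\ref{old}, where $r$ is the rank of $\cov(X)-\cov(Y)$. The constant $\frac12$ cannot be lowered: a $d$-dimensional ball of diameter $\sqrt\gamma$ has width at least $\frac12\sqrt{\gamma(d-1)}$, and we may take $S$ above to be a fine net of it.

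Our last result takes the number of points into account, and allows several convex sets.
\begin{thm}\label{union}
Suppose that \eqref{hyp} holds and that $x_1,\ldots,x_n$ lie in the union of $N$ convex sets $K_1,\ldots,K_N$. Then for every $0<\varepsilon\le1$,
\[
\Delta\le(1+\varepsilon)\sqrt{\gamma\log N}+\frac{C}{\varepsilon}\max_{1\le k\le N}\Theta_n(K_k,\gamma),
\]
where $C$ is a universal constant.
\end{thm}
Taking the $K_k$ to be single points and letting $\varepsilon\to0$ recovers Theorem~\ref{old}, with its constant. Taking $N=1$ shows that for every convex $K$ and every $n$, the largest possible error is $\Theta_n(K,\gamma)$ up to a universal factor. As an intermediate example, if each $x_i$ has at most $s$ nonzero coordinates, where $1\le s\le p$, then $\Delta$ is at most a constant times $\sqrt{\gamma s\log(ep/s)}$, however many and however long the $x_i$ are.

Convexity cannot be dropped from Theorem~\ref{main}. Let $\xi$ and $\xi_i$, $|i|\le m$, be independent standard normals, and put $Y_i=i\xi-i^2/(2m)$ and $X_i=Y_i+\xi_i$. Then \eqref{hyp} holds with $\gamma=2$. The points $x_i$ are at least $\sqrt3$ apart, so $\Theta(\{x_i\}_{|i|\le m},2)=0$. But when $|\xi|\le1$, at least $\lfloor\sqrt m\rfloor$ of the $Y_i$ are within $\frac12$ of their maximum. Conditioning on $\xi$ shows that $\Delta$ is of order $\sqrt{\log m}$.

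\section{Proofs}
The idea is to majorize the linear functions $\ip{\cdot}{x_i}$ by nonlinear ones that satisfy the Sudakov-Fernique condition exactly. The error is then at most the largest mean of a majorant. Since the case $\gamma=0$ is covered by Theorem~\ref{old}, we assume $\gamma>0$.

We begin with a comparison lemma for nonlinear functions. Its centered case follows from Nourdin, Peccati \& Viens \cite[Theorem 2.1]{npv14}. As we need arbitrary means, we repeat their argument, which is based on the interpolation in \cite{chatterjee05}.

\begin{lmm}\label{compare}
Let $f_1,\ldots,f_m$ be Lipschitz functions on $\rr^p$ and let $(G_1,\ldots,G_m)$ be a gaussian vector. Suppose that for all $i,j$ we have $\ee f_i(g)\le\ee(G_i)$ and $|\nabla f_i-\nabla f_j|^2\le\var(G_i-G_j)$ almost everywhere. Then $\ee\max_if_i(g)\le\ee\max_iG_i$.
\end{lmm}
\begin{proof}
We may assume that $\ee f_i(g)=\ee(G_i)=c_i$ and that $G$ is independent of $g$. Let $g^*=Ug+\sqrt{1-U^2}\,g'$, where $g'$ is a copy of $g$, $U$ is uniform on $[0,1]$, and $g,g',U,G$ are independent. We use the covariance identity
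\[
\cov(A(g),A'(g))=\ee\ip{\nabla A(g^*)}{\nabla A'(g)},
\]
valid for Lipschitz functions $A,A'$ (see \cite{bgh01}). For $\beta>0$, let $L(v)=\beta^{-1}\log\sum_ie^{\beta v_i}$, and put $\varphi(t)=\ee L(Z_t)$, where
\[
Z_{t,i}=c_i+\sqrt{1-t}\,(f_i(g)-c_i)+\sqrt t\,(G_i-c_i).
\]
Differentiating, and applying the identity in $g$ and gaussian integration by parts in $G$, we get for $0<t<1$
\[
\varphi'(t)=\frac12\sum_{i,j}\ee\Bigl[\partial_{ij}L(Z_t)\bigl(\cov(G_i,G_j)-\ip{\nabla f_i(g^*)}{\nabla f_j(g)}\bigr)\Bigr].
\]
The numbers $\pi_i=\partial_iL(Z_t)$ are positive with sum $1$, and $\partial_{ij}L(Z_t)=\beta(\pi_i1_{i=j}-\pi_i\pi_j)$. Therefore
\[
\varphi'(t)=\frac\beta4\sum_{i,j}\ee\Bigl[\pi_i\pi_j\bigl(\var(G_i-G_j)-\ip{\nabla(f_i-f_j)(g^*)}{\nabla(f_i-f_j)(g)}\bigr)\Bigr],
\]
which is nonnegative by the Cauchy-Schwarz inequality. So $\varphi(0)\le\varphi(1)$. As $\beta\to\infty$, $L$ converges uniformly to the maximum.
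\end{proof}

Next we construct the majorants. Choose points $y_1,\ldots,y_n$ in some euclidean space with $|y_i-y_j|^2=\var(Y_i-Y_j)$. Since the means agree, \eqref{hyp} says that
\begin{equation}\label{hyp2}
|x_k-x_l|^2\le|y_k-y_l|^2+\gamma\quad\text{for all }k,l.
\end{equation}
Let $Q$ be the set of probability vectors on $\{1,\ldots,n\}$. For $q\in Q$, put
\[
x(q)=\sum_kq_kx_k,\qquad V_x(q)=\sum_kq_k|x_k-x(q)|^2,
\]
and define $y(q)$ and $V_y(q)$ in the same way. Let
\[
e_i(q)=2|y(q)-y_i|^2+V_y(q)-V_x(q).
\]
Note that $e_i$ vanishes at the point mass $\delta_i$. Expanding the squares gives
\begin{equation}\label{expand}
e_i(q)=|x(q)|^2+|y(q)|^2-4\ip{y(q)}{y_i}+2|y_i|^2+\sum_kq_k(|y_k|^2-|x_k|^2).
\end{equation}
For $\tau>0$, our majorants are
\[
f_i(h)=\max_{q\in Q}\bigl(\ip{h}{x(q)}-\tau e_i(q)\bigr),\qquad h\in\rr^p.
\]
They are a form of the convex envelope used by Azagra, Le Gruyer \& Mudarra \cite{alm21} in their proof of Kirszbraun's extension theorem \cite{kirszbraun34}. There the extension is the gradient at $h=0$, whereas we will evaluate the functions at a gaussian point.

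\begin{lmm}\label{envelope}
The following hold for all $i,j$.
\begin{enumerate}
\item[(a)] $|x(q)-x(q')|^2\le\gamma+e_i(q)+e_i(q')$ for all $q,q'\in Q$. In particular, $e_i\ge-\gamma/2$.
\item[(b)] For each $h\in\rr^p$, all minimizers $q\in Q$ of $e_i(q)-\ip{h}{x(q)}$ give the same point $z_i(h):=x(q)$, and $|z_i(h)-z_j(h)|\le|y_i-y_j|$.
\item[(c)] $|x_i-z_i(0)|^2\le\gamma/2$.
\end{enumerate}
\end{lmm}
\begin{proof}
Multiply \eqref{hyp2} by $q_kq'_l$ and sum over $k,l$. This gives
\[
|x(q)-x(q')|^2+V_x(q)+V_x(q')\le|y(q)-y(q')|^2+V_y(q)+V_y(q')+\gamma.
\]
Since $|y(q)-y(q')|^2\le2|y(q)-y_i|^2+2|y(q')-y_i|^2$, part (a) follows.

Let $H_i(q)=e_i(q)-\ip{h}{x(q)}$, and let $q^i$ be a minimizer. By \eqref{expand}, the function $t\mapsto H_i(q^i+t(q-q^i))$ is a polynomial of degree at most two. Its derivative at $0$ is nonnegative, so its increase over $[0,1]$ is at least its coefficient of $t^2$. That is,
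\begin{equation}\label{growth}
H_i(q)-H_i(q^i)\ge|x(q)-x(q^i)|^2+|y(q)-y(q^i)|^2.
\end{equation}
In particular, $z_i(h)$ is well defined. Now take $q=q^j$ in \eqref{growth}, and add the same inequality with $i$ and $j$ exchanged. Writing $b=y(q^i)-y(q^j)$ and using \eqref{expand}, we get
\[
4\ip{b}{y_i-y_j}\ge2|z_i(h)-z_j(h)|^2+2|b|^2.
\]
As $2\ip{b}{y_i-y_j}-|b|^2\le|y_i-y_j|^2$, this proves (b). Finally, \eqref{growth} with $h=0$ and $q=\delta_i$ gives $|x_i-z_i(0)|^2\le-\min e_i\le\gamma/2$.
\end{proof}

The function $f_i$ is convex and Lipschitz, and its gradient at $h$ is $z_i(h/\tau)$ wherever it exists. The choice $q=\delta_i$ shows that $f_i(h)\ge\ip{h}{x_i}$. By part (b), Lemma~\ref{compare} applies to the functions $\mu_i+f_i-\max_j\ee f_j(g)$ and the vector $Y$. Thus, for every $\tau>0$,
\begin{equation}\label{master}
\Delta\le\max_i\ee f_i(g).
\end{equation}

\medskip
{\sc Proof of Theorem \ref{main}.}
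The function $\Theta(K,\cdot)$ is finite and nondecreasing on $[0,\infty)$. It is also concave. Indeed, if $S,S'\subseteq K$ and $0\le t\le1$, then $tS+(1-t)S'$ lies in $K$, its width is $tw(S)+(1-t)w(S')$, and its squared diameter is at most $t\diam(S)^2+(1-t)\diam(S')^2$. Hence there is $\alpha\ge0$ such that
\[
\Theta(K,\gamma+2s)\le\Theta(K,\gamma)+\alpha s\quad\text{for all }s\ge-\gamma/2.
\]
We will use \eqref{master} with $\tau=\alpha+\gamma^{-1/2}$.

Fix $i$, and let $s_0=\min e_i\ge-\gamma/2$. For $s\ge s_0$, define
\[
S_s=\{x(q):q\in Q,\ e_i(q)\le s\},\qquad W_s(h)=\max_{v\in S_s}\ip{h}{v}.
\]
Each $S_s$ is a compact convex subset of $K$, and $\diam(S_s)^2\le\gamma+2s$ by Lemma~\ref{envelope}(a). So $w(S_s)\le\Theta(K,\gamma)+\alpha s$, and
\begin{equation}\label{split}
f_i(g)=\sup_{s\ge s_0}\bigl(W_s(g)-\tau s\bigr)\le\Theta(K,\gamma)+\sup_{s\ge s_0}\Bigl(W_s(g)-w(S_s)-\frac{s}{\sqrt\gamma}\Bigr).
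\end{equation}

We will compare the last supremum with that of a Brownian motion with drift. For this we claim that, if $s_0\le s'<s$, then almost everywhere
\begin{equation}\label{brown}
|\nabla W_s-\nabla W_{s'}|^2\le s-s'.
\end{equation}
Let $h$ be a point where both functions are differentiable. Their gradients $v$ and $v'$ are then the unique maximizers of $\ip{h}{\cdot}$ on $S_s$ and $S_{s'}$. We may assume $v\ne v'$, so that $\ip{h}{v}>\ip{h}{v'}$. Write $v=x(q)$ and $v'=x(q')$, with $e_i(q)\le s$ and $e_i(q')\le s'$, and put $\psi(t)=e_i(q'+t(q-q'))$. For $0<t\le1$, the point $v'+t(v-v')$ cannot lie in $S_{s'}$, and so $\psi(t)>s'\ge\psi(0)$. It follows that $\psi(0)=s'$ and $\psi'(0)\ge0$. By \eqref{expand}, $\psi$ is a quadratic polynomial with leading coefficient at least $|v-v'|^2$. Therefore $s\ge\psi(1)\ge s'+|v-v'|^2$, which is \eqref{brown}.

Let $B$ be a standard Brownian motion. By \eqref{brown}, Lemma~\ref{compare} applies to any finite number of the functions $W_s-w(S_s)-s/\sqrt\gamma$ and the corresponding variables $B_{s-s_0}-s/\sqrt\gamma$. Also, \eqref{brown} implies $|W_s(h)-W_{s'}(h)|\le|h|\sqrt{s-s'}$, so both families are continuous in $s$. By monotone convergence, the expectation of the last supremum in \eqref{split} is at most
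\[
\ee\sup_{t\ge0}\Bigl(B_t-\frac{t}{\sqrt\gamma}\Bigr)-\frac{s_0}{\sqrt\gamma}=\frac{\sqrt\gamma}{2}-\frac{s_0}{\sqrt\gamma}\le\sqrt\gamma.
\]
Here we used the fact that $\sup_{t\ge0}(B_t-ct)$ is exponential with mean $1/(2c)$. Thus $\ee f_i(g)\le\Theta(K,\gamma)+\sqrt\gamma$, and \eqref{master} completes the proof. \qed

\medskip
{\sc Proof of Theorem \ref{rank}.}
First suppose that $X$ is represented in $\rr^d$, so that $g$ is $d$-dimensional. By Lemma~\ref{envelope}(a),
\begin{align*}
f_i(h)+f_i(-h)&=\max_{q,q'}\bigl(\ip{h}{x(q)-x(q')}-\tau e_i(q)-\tau e_i(q')\bigr)\\
&\le\sup_{t\ge0}\bigl(|h|t-\tau(t^2-\gamma)\bigr)=\frac{|h|^2}{4\tau}+\tau\gamma.
\end{align*}
Since $g$ is symmetric, \eqref{master} gives $\Delta\le d/(8\tau)+\tau\gamma/2$. The infimum over $\tau$ is $\frac12\sqrt{\gamma d}$.

In general, diagonalize the two covariance matrices simultaneously. That is, write
\[
\cov(X)=\sum_l\alpha_lv_lv_l^T,\qquad\cov(Y)=\sum_l(1-\alpha_l)v_lv_l^T,
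\]
where the $v_l\in\rr^n$ are linearly independent and $0\le\alpha_l\le1$. By Sylvester's law of inertia, exactly $d$ of the $\alpha_l$ exceed $\frac12$. Let $Z$ be gaussian with mean $\mu$ and covariance $\sum_l\min\{\alpha_l,1-\alpha_l\}v_lv_l^T$. Then $X$ and $Y$ have the laws of $Z+X'$ and $Z+Y'$, where $X'$ and $Y'$ are centered gaussian vectors independent of $Z$, and $\cov(X')$ has rank $d$. Conditionally on $Z$, the vectors $Z+X'$ and $Z+Y'$ have equal means and satisfy \eqref{hyp}. Apply the first case to them and average over $Z$. \qed

\medskip
For Theorem~\ref{union} we need two more lemmas, which rest on two known inequalities. Below, $C$ denotes a universal constant that may change from line to line. Sudakov's minoration \cite[Theorem 3.18]{lt91} states that $\sqrt{\log|S|}\le Cw(S)$ if the points of a finite set $S$ are at mutual distance at least $1$. Vitale's inequality \cite{vitale96} states that for finite $S$ and $\lambda>0$,
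\begin{equation}\label{wills}
\ee\exp\Bigl(\max_{a\in S}\bigl(\lambda\ip{g}{a}-\tfrac12\lambda^2|a|^2\bigr)\Bigr)\le e^{\lambda w(S)}.
\end{equation}

The first lemma bounds the width of a set of short chords of a convex set. Its use of midpoints is in the spirit of the classical estimates for the difference body \cite{rs57}.

\begin{lmm}\label{chords}
Let $K$ be convex, let $m\le n$, and let $u_i,v_i\in K$ satisfy $|u_i-v_i|^2\le\gamma$ for $1\le i\le m$. Then
\[
\ee\max_i\ip{g}{u_i-v_i}\le C\,\Theta_n(K,\gamma).
\]
\end{lmm}
\begin{proof}
The left side vanishes if $n=1$ or if $u_i=v_i$ for all $i$. Otherwise, by monotonicity and scaling, we may assume that $K$ is the convex hull of the given points and that $\gamma=\max_i|u_i-v_i|^2=1$. Put $\theta=\Theta_n(K,1)$. A two-point set shows that $\theta\ge(2\pi)^{-1/2}$. Shrinking a set towards one of its points shows that, for $c\ge1$,
\begin{equation}\label{shrink}
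w(S)\le c\theta\quad\text{if }S\subseteq K,\ |S|\le n,\ \diam(S)\le c.
\end{equation}

Let $P$ be a maximal subset of $K$ with mutual distances greater than $1$, and let $M$ be the largest number of points of $P$ in a closed ball of radius $2$. By \eqref{shrink} and Sudakov's minoration, $\log\min\{M,n\}\le C\theta^2$. If $M\ge n$ we are done, since the expectation in question is at most $\sqrt{2\log n}$. So assume that $\log M\le C\theta^2$.

Let $P_i$ consist of the points of $P$ within distance $1$ of $(u_i+K)/2$. The closed unit balls centered in $P_i$ cover $(u_i+K)/2$. Hence $|P_i|$ balls of radius $2$ cover $K$, and $|P|\le M|P_i|$. Draw $t_1,t_2,\ldots$ independently and uniformly from $P$, independently of $g$, and let $\ell(i)$ be the first $l$ with $t_l\in P_i$. Each $\ell(i)$ has mean at most $M$. Let $I$ be the least index maximizing $\ip{g}{u_i-v_i}$. By Fubini's theorem, we can fix the sequence $(t_l)$ so that all $\ell(i)$ are finite and $\ee\,\ell(I)\le M$.

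Choose $c_i\in K$ such that $u_i'=(u_i+c_i)/2$ is within distance $1$ of $t_{\ell(i)}$, and put $v_i'=(v_i+c_i)/2$. For $l$ in the range of $\ell$, let
\[
V_l=\max_{i:\,\ell(i)=l}\ip{g}{u_i-v_i}=2\max_{i:\,\ell(i)=l}\ip{g}{u_i'-v_i'}.
\]
The sets $\{u'_i:\ell(i)=l\}$ and $\{v'_i:\ell(i)=l\}$ lie in $K$ and have diameters at most $2$ and $3$. So $\ee(V_l)\le10\theta$ by \eqref{shrink}, and then $\ee e^{\theta V_l}\le e^{11\theta^2}$ by \eqref{wills}. Now
\[
\theta V_{\ell(I)}\le2\log\ell(I)+\log\sum_ll^{-2}e^{\theta V_l}.
\]
By Jensen's inequality, $\theta\,\ee(V_{\ell(I)})\le2\log M+\log2+11\theta^2\le C\theta^2$. Since $V_{\ell(I)}=\max_i\ip{g}{u_i-v_i}$, the lemma follows.
\end{proof}

\begin{lmm}\label{cells}
Let $J\subseteq\{1,\ldots,n\}$ be nonempty, and let $a_i,b_i,\nu_i\in\rr^p$, $i\in J$, satisfy $\ip{\nu_i-\nu_j}{b_i-b_j}\ge0$ for all $i,j\in J$. Put $r_i=a_i-\nu_i$, and let $I$ be the least index in $J$ maximizing $\mu_i+\ip{g}{b_i}$. Then for $\lambda>0$,
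\[
\ee\exp\bigl(\lambda\ip{g}{r_I}-\tfrac12\lambda^2|r_I|^2\bigr)\le\exp\bigl(\lambda\,\ee\max_{i\in J}\ip{g}{a_i}\bigr).
\]
\end{lmm}
\begin{proof}
Let $A_i$ be the set of values of $g$ for which $I=i$. If $h\in A_i$ and $h'\in A_j$ with $i\ne j$, then $\ip{h-h'}{b_i-b_j}>0$; the inequality is strict because of the rule for breaking ties. Hence
\[
\ip{(h+\lambda\nu_i)-(h'+\lambda\nu_j)}{b_i-b_j}>0,
\]
and the translates $D_i=A_i+\lambda\nu_i$ are disjoint. By the formula for the density of a shifted gaussian vector, the left side of the asserted inequality equals
\[
\sum_{i\in J}\pp(g+\lambda r_i\in A_i)=\sum_{i\in J}\pp(g+\lambda a_i\in D_i)=\sum_{i\in J}\ee\Bigl(1_{D_i}(g)\,e^{\lambda\ip{g}{a_i}-\lambda^2|a_i|^2/2}\Bigr).
\]
The claim now follows from disjointness and \eqref{wills}.
\end{proof}

{\sc Proof of Theorem \ref{union}.}
Partition the indices into sets $J_1,\ldots,J_N$ with $x_i\in K_k$ for $i\in J_k$. We may assume that each $J_k$ is nonempty and that $K_k$ is the convex hull of $\{x_i:i\in J_k\}$. Let $z_i=z_i(0)$ and $r_i=x_i-z_i$. By Lemmas~\ref{envelope} and~\ref{compare},
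\begin{equation}\label{contract}
|r_i|^2\le\gamma/2,\qquad\ee\max_i(\mu_i+\ip{g}{z_i})\le\ee\max_iY_i.
\end{equation}

Put $\eta=\varepsilon/2$. For $i\in J_k$, let $b_i$ be the point of $K_k$ nearest to $x_i-\eta r_i$, and set
\[
a_i=\frac{x_i-b_i}{\eta},\qquad\nu_i=a_i-r_i=\frac{(x_i-\eta r_i)-b_i}{\eta}.
\]
The nearest point map is a contraction fixing $x_i$, so $|a_i|\le|r_i|$. The vector $\nu_i$ is an outer normal to $K_k$ at $b_i$, so $\ip{\nu_i-\nu_j}{b_i-b_j}\ge0$ for $i,j\in J_k$. Lemma~\ref{chords}, applied to the pairs $x_i,b_i$, gives for each $k$
\[
\ee\max_{i\in J_k}\ip{g}{a_i}\le\omega:=\frac C\eta\max_l\Theta_n(K_l,\gamma).
\]

Let $I_k$ be the least index in $J_k$ maximizing $\mu_i+\ip{g}{b_i}$. Let $T_k$ denote either $\ip{g}{r_{I_k}}$ or $\max_{i\in J_k}\ip{g}{a_i}$. By Lemma~\ref{cells} in the first case and \eqref{wills} in the second, $\ee e^{\lambda T_k}\le e^{\lambda\omega+\lambda^2\gamma/4}$ for all $\lambda>0$. In both cases, therefore,
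\begin{equation}\label{blocks}
\ee\max_kT_k\le\inf_{\lambda>0}\Bigl(\omega+\frac{\lambda\gamma}{4}+\frac{\log N}{\lambda}\Bigr)=\omega+\sqrt{\gamma\log N}.
\end{equation}

Finally, for $i\in J_k$ and $j=I_k$, we have
\begin{align*}
\mu_i+\ip{g}{x_i}&\le\mu_j+\ip{g}{b_j}+\eta\ip{g}{a_i}\\
&=\mu_j+\ip{g}{z_j}+\ip{g}{r_j}+\eta\ip{g}{a_i}+\eta\ip{-g}{a_j}.
\end{align*}
Take the maximum over $i$ and then expectations. By \eqref{contract}, \eqref{blocks} and the symmetry of $g$,
\[
\Delta\le(1+2\eta)\bigl(\omega+\sqrt{\gamma\log N}\bigr).
\]
Since $2\eta=\varepsilon\le1$, this is the asserted bound. \qed

\end{document}
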